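# On the Optimality of the Gauss–Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^\star$ solve a nonlinear least squares problem with $\|F(x^\star)\|\le c$ and $\|F'(x^\star)^+\|\le b$. Let $F'$ have center–Lipschitz constant $L_0$ and Lipschitz constant $L$. If $\theta_0=b^2cL_0<1$, the Gauss–Newton method converges locally with asymptotic ratio at most $\theta_0$. We prove that no method can guarantee a smaller ratio when $L/L_0\ge\min\{6,1+12\theta_0\}$. Each smaller ratio is excluded in a fixed, sufficiently large dimension, even for randomized methods that use derivatives of every order. When $L/L_0\le1+\theta_0/2$, a Gauss–Newton method with momentum guarantees a strictly smaller ratio. If $L$ is only a radius Lipschitz constant, then $\theta_0$ is the best dimension–independent ratio of deterministic first–order methods for every $L\ge L_0$.

**AMS (MOS) Subject Classification Codes:** 65H10, 65K05, 49M15, 90C60

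**Key Words:** Gauss–Newton Method, Local Convergence, Center–Lipschitz Condition, Nonzero Residual, Lower Complexity Bound.

## 1. Introduction

We consider the problem of locating a solution $x^\star$ of
$$F'(x)^TF(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^m$ $(m\ge n)$ is continuously differentiable. This is the stationarity condition for
$$\min_x\ \tfrac12\|F(x)\|^2.\tag{1.2}$$
The standard tool is the Gauss–Newton method
$$x_{k+1}=x_k-F'(x_k)^+F(x_k),\qquad A^+=(A^TA)^{-1}A^T.\tag{1.3}$$

Its local analysis rests on the center–Lipschitz, radius Lipschitz [14] and classical Lipschitz conditions:
$$\|F'(x)-F'(x^\star)\|\le L_0\|x-x^\star\|,\tag{1.4}$$
$$\|F'(x)-F'(x^\star+\tau(x-x^\star))\|\le L(1-\tau)\|x-x^\star\|\quad(0\le\tau\le1),\tag{1.5}$$
$$\|F'(x)-F'(y)\|\le L\|x-y\|.\tag{1.6}$$
With $\|F'(x^\star)^+\|\le b$ and $\|F(x^\star)\|\le c$, put
$$\theta_0=b^2cL_0,\qquad\theta=b^2cL.$$
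As $x_0\to x^\star$, the convergence ratios in [4], [9] tend to $\sqrt2\,\theta$. Argyros and Hilout [1] observed that $L_0$ may be much smaller than $L$, and obtained $\sqrt2\,\theta_0$. The factor $\sqrt2$ can be dropped (Lemma 3), as is classical for smooth $F$ [12].

These estimates concern one method. They leave open whether its linear convergence is a defect of that method or is forced by the hypotheses. We show that the answer depends on the ratio $L/L_0$ emphasized in [1]. Assume $0<\theta_0<1$.

1. Under (1.4) and (1.6) with $L/L_0\ge\min\{6,1+12\theta_0\}$, method (1.3) has the optimal ratio. For each $q<\theta_0$ there is a random problem, of fixed dimension, on which every method almost surely has ratio at least $q$. Memory, randomization and higher derivatives do not help (Theorem 8).
2. Under (1.4) and (1.5), which are the hypotheses of [1] with constant averages, $\theta_0$ is the optimal dimension–independent ratio of deterministic first–order methods for every $L\ge L_0$ (Theorem 10).
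3. Under (1.4) and (1.6) with $(L/L_0)^2<1+\theta$, momentum gives a ratio below $\theta_0$ (Theorem 11). This includes $L/L_0\le1+\theta_0/2$.

The closest earlier results concern scalar minimization. Guille-Escuret et al. [5] proved that gradient descent is exactly optimal under conditions imposed only relative to the minimizer. Their class places no bound on the Lipschitz constant of the gradient. For nonconvex classes with Lipschitz gradients, [6] and [16] give lower bounds on the order of the number of evaluations. The exact ratio is known for smooth strongly convex functions [3], [13], and there gradient descent is not optimal. Global lower bounds for Gauss–Newton methods are studied in [15].

The main new ingredient here is a hard function (Lemmas 5 and 6) that loses nothing in the center constant and still has a Lipschitz gradient with a comparable constant.

## 2. Preliminaries

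Norms are Euclidean, $U(x,r)$ is a closed ball, and $u_+=\max\{u,0\}$. Fix $b,c>0$, $0<L_0\le L$ and $r_0\in(0,\infty]$, with $\theta_0<1$.

**Definition 1.** The class $\mathcal R$ consists of the pairs $(F,x^\star)$, in all dimensions, such that $x^\star$ solves (1.1), $F'(x^\star)$ has full rank, $\|F'(x^\star)^+\|\le b$, $\|F(x^\star)\|\le c$, and (1.4), (1.5) hold on $U(x^\star,r_0)$. The subclass $\mathcal L$ is defined by (1.6) in place of (1.5).

**Definition 2.** A *first–order method* is a deterministic rule that selects an evaluation point $x_k$ and an approximation $z_k$ from $x_0=z_0$ and the values $F(x_i),F'(x_i)$, $i<k$. It may know all the constants. A *general method* is a measurable rule that may also use random numbers and the derivatives of every order at the $x_i$. The same terms apply when $F$ is replaced by a scalar function.

A ratio $q$ is *attainable* on a class $\mathcal C$ if there are a first–order method and $r,K>0$ such that $\|z_k-x^\star\|\le Kq^k$ for all $k$, all $(F,x^\star)\in\mathcal C$ and all $x_0\in U(x^\star,r)$. The infimum of attainable ratios is $\rho(\mathcal C)$.

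**Lemma 3.** *Let $(F,x^\star)\in\mathcal R$, $s=\|x-x^\star\|\le r_0$, $bL_0s<1$ and $b_s=b/(1-bL_0s)$. Then $\|F'(x)^+\|\le b_s$, and the Gauss–Newton iterate $x_+$ of $x$ satisfies*
$$b_s^{-1}\|x_+-x^\star\|\le\|F'(x)(x_+-x^\star)\|\le b_scL_0s+\tfrac32L_0s^2.\tag{2.1}$$
*Hence method (1.3) attains every $q>\theta_0$.*

*Proof.* Put $J=F'(x)$. By (1.4), its least singular value is at least $1/b_s$. By (1.1),
$$J(x_+-x^\star)=JJ^+\big[J(x-x^\star)-F(x)+F(x^\star)\big]-(J^+)^T(J-F'(x^\star))^TF(x^\star).$$
By (1.4), the bracket has norm at most $\frac32L_0s^2$ and the last term has norm at most $b_scL_0s$. □

We say that $f\in C^1(\mathbb R^n)$ has *type $(\alpha,\beta)$ at $x^\star$* if $f(x^\star)=0$ and the map $G(x)=x-\nabla f(x)$ is $\beta$–Lipschitz and satisfies
$$\|G(x)-x^\star\|\le\alpha\|x-x^\star\|\quad\text{for all }x.\tag{2.2}$$

**Lemma 4.** *Let $\|x^\star\|=r<bc$ and $\gamma=\sqrt{c^2-r^2/b^2}$. Let $f\in C^1(\mathbb R^n)$ satisfy $f(x^\star)=0$ and (2.2) with $\alpha<1$. Define*
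$$F(x)=\Big(\frac xb,\ \gamma+\frac{2f(x)-\|x\|^2+r^2}{2b^2\gamma}\Big)\in\mathbb R^{n+1}.\tag{2.3}$$
*Then $x^\star$ is the unique global solution of (1.2), $\|F(x^\star)\|=c$, $\|F'(x^\star)^+\|\le b$, and*
$$\|F'(x)-F'(y)\|=\|G(x)-G(y)\|/(b^2\gamma).$$

*Proof.* We have $F(x^\star)=(x^\star/b,\gamma)$. The matrix $F'(x)$ consists of $I/b$ and the row $-G(x)^T/(b^2\gamma)$. The inequality $(\gamma+h)^2\ge\gamma^2+2\gamma h$ gives $\|F(x)\|^2\ge c^2+2f(x)/b^2$, and (2.2) gives $2f(x)\ge(1-\alpha)\|x-x^\star\|^2$. □

When $r$ is fixed in advance, (2.3) turns any method for $F$ into a method for $f$.

For the next two lemmas fix $0<\alpha<1$ and put
$$t=\alpha^2,\qquad\ell=\begin{cases}1+9\alpha,&\alpha\le4/9,\\6,&\alpha>4/9,\end{cases}\qquad\beta=\ell\alpha,\qquad S(u,p)=\frac{(u-p)^2}{\ell^2}-p^2.$$
A *profile* is a piecewise linear function on $\mathbb R$ whose slopes are at most $1/2$ and whose jumps are all downward.

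**Lemma 5.** *There are $\Lambda>0$ and profiles $p_0,p_1,p_2$, with primitives $P_0,P_1,P_2$, such that:*

- *$p_1(\beta)=0$, and $p_2(u)=(u-\beta+1)/2$ on $[\beta,\beta+1)$;*
- *$P_0\ge P_1$ on $[\beta,\infty)$, and $P_1(\beta+1)=P_2(\beta+1)$;*
- *away from the jumps,*

$$S(u,p_0(u))\ge0,\tag{2.4}$$
$$S(u,p_1(u))\ge t+\Lambda(P_0-P_1)(u),\tag{2.5}$$
$$S(u,p_2(u))\ge t-1+\Lambda\big((P_1-P_2)(u)\big)_+.\tag{2.6}$$

*Proof.* Take $p_0(u)=u/(1+\ell)$, which gives equality in (2.4). Take $p_1=p_0$ for $u<0$, and $p_2=p_1$ for $u>\beta+1$. Normalize by $P_0(\beta)=P_1(\beta)$ and $P_1(\beta+1)=P_2(\beta+1)$. For $u>\beta+1$, (2.6) will follow from (2.5).

Write $\Delta=\beta+1-u$. Wherever $p_2=1-\Delta/2$, we have
$$S(u,p_2)-t+1=\Delta\Big[1-\frac{\beta}{\ell^2}-\frac\Delta4\Big(1-\frac1{\ell^2}\Big)\Big].\tag{2.7}$$

*Case $\alpha\le4/9$.* Let $\Lambda=2/\ell$, and $p_1=(u-\beta)/(1+\ell)$ for $u>0$. Then $P_0-P_1=\beta(u_+-\beta)/(1+\ell)$. For $u>0$ we have $S(u,p_1)=t+2\alpha p_1$, so (2.5) is an equality. For $u<0$ its right side is negative and its left side is zero.

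Let $p_2=1-\Delta/2$ on $(0,\beta+1)$. Here (2.7) is nonnegative, since $\beta/\ell^2<1/9$ and $\Delta\le29/9$. Also
$$P_1-P_2=\frac{\Delta\,[\ell-\Delta(\ell-1)/4]}{1+\ell}.$$
Subtracting $\Lambda(P_1-P_2)$ from (2.7) leaves
$$\Delta\,\frac{\ell-1}{\ell+1}\Big[1-\frac{\ell+1}{9\ell}-\Delta\,\frac{\ell^2+1}{4\ell^2}\Big].$$
The bracket is smallest at $\Delta=\beta+1=1+\ell(\ell-1)/9$. There, $36\ell$ times the bracket equals
$$23\ell-4-9/\ell-(\ell-1)(\ell^2+1).$$
This is concave on $[1,5]$, with end values $10$ and $26/5$. Thus (2.6) holds on $(0,\beta+1)$.

For $u<0$ let $p_2=p_0+\sigma$, where $\sigma=(1-\beta)_+/2$. Then
$$S(u,p_2)=S(0,\sigma)+\Lambda\sigma|u|,\qquad(P_1-P_2)(u)=(P_1-P_2)(0)+\sigma|u|.$$
Since $S(0,\sigma)\ge S(0,(1-\beta)/2)$, inequality (2.6) follows from its validity at $0+$.

*Case $\alpha>4/9$.* Now $2<\beta<6$. Let $\Lambda=7/18$, and $p_1=0$ for $u>0$. Then $P_0-P_1=(u_+^2-\beta^2)/14$, and (2.5) is an equality.

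Let $p_2=1-\Delta/2$ on $[\beta-2,\beta+1)$. There $0<\Delta\le3$ and $P_1-P_2=\Delta(1-\Delta/4)\ge0$. By (2.7), the left side of (2.6) exceeds the right side by at least $\Delta(4/9-7\Delta/48)\ge0$.

On $[0,\beta-2]$ let $p_2=-u/(2\beta-4)$. Both $S(u,p_2)$ and $P_1-P_2$ are then affine in $u^2$, so it remains to check $u=0$. There (2.6) reads $1-\beta^2/36\ge\frac7{72}(5-\beta)_+$, which holds because $1-\beta^2/36\ge(6-\beta)/6$. For $u<0$ let $p_2=p_0$; both sides of (2.6) keep their values at $0$. □

The next lemma builds a function that reveals one coordinate per evaluation, a zero–chain in the sense of [2]. The smoothing is of Lasry–Lions type [7]; a related envelope appears in [3].

**Lemma 6.** *Let $N\ge1$, $\delta>0$ and $a=(a_0,\dots,a_N)=(1,\alpha,\dots,\alpha^N)$. There are $\psi\in C^\infty(\mathbb R^{N+1})$ and $\tau>0$ such that:*

*(i) $\nabla\psi$ is $\beta$–Lipschitz;*

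*(ii) $\|\nabla\psi(d)\|\le\alpha\|d\|+\delta$ and $|\psi(d)|\le\frac\alpha2\|d\|^2+\delta$;*

*(iii) the function $\chi(\xi)=\langle a,\xi\rangle-\psi(a+\xi)$ satisfies $\chi(\xi)=\chi(\xi_0,\dots,\xi_k,0,\dots,0)$ whenever $|\xi_i|<\tau$ for all $i\ge k$.*

*Proof. Step 1: the bounds.* For $u\in\mathbb R^{N+1}$ put $y_i=u_i/a_i$. For $0\le k\le N+1$ define
$$\varphi_k(u)=\sum_{i<k}a_i^2P_0(y_i)+a_k^2P_1(y_k)+\sum_{i>k}a_i^2P_2(y_i).$$
Here and below, terms with index above $N$ are omitted. Then
$$\varphi_{k+1}-\varphi_k=a_k^2(P_0-P_1)(y_k)+a_{k+1}^2(P_1-P_2)(y_{k+1}).\tag{2.8}$$
Let $\varphi=\min_k\varphi_k$ and
$$\psi(d)=\beta^{-1}\max_u\big[\varphi(u)-\tfrac12\|u-\beta d\|^2\big].\tag{2.9}$$

The function $V=\frac12\|\cdot\|^2-2\varphi$ is convex, because the $p_j$ are profiles. The maximizer in (2.9) is $u=\operatorname{prox}_V(2\beta d)$, and $\nabla\psi(d)=p:=u-\beta d$. Since $2\operatorname{prox}_V-I$ is nonexpansive, (i) holds.

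The optimality condition says that $p$ is a convex combination of supergradients $p'$ of the pieces $\varphi_k$ that are active at $u$. For such a $p'$, each $p'_i/a_i$ lies between the one–sided limits of the relevant profile at $y_i$. Since $S$ is concave in its second argument, (2.4)–(2.6) apply to these values. For an active $k\le N$, summing them and using (2.8) gives
$$\frac{\|u-p'\|^2}{\ell^2}-\|p'\|^2\ \ge\ ta_k^2-(1-t)\sum_{i>k}a_i^2+\Lambda(\varphi_{k+1}-\varphi_k)(u)\ \ge\ 0.$$
For $k=N+1$, (2.4) gives the same conclusion. By concavity it holds for $p$, and there it reads $\|\nabla\psi(d)\|\le\alpha\|d\|$. After subtracting $\psi(0)$, we have (ii) with $\delta=0$.

*Step 2: the chain property.* For small $h>0$, replace $p_2$ by the profile $\tilde p_2$ that equals

- $\min\{1,\ p_2(y)+h\min(1,y+2)\}$ on $[-2,\beta+1)$,
- $1$ on $[\beta+1,\beta+1+h]$,
- $p_2$ elsewhere.

Keep the value of the primitive at $\beta+1$, and add $kh$ to $\varphi_k$. This changes $\psi$ uniformly by $O(h)$ and preserves (i). Hence it changes $\nabla\psi$ uniformly by $O(\sqrt h)$. Fix $h$ so that (ii) holds with $\delta/2$.

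Suppose $|d_i-a_i|<\tau$ for $i\ge k$. Let $u=\beta d+p$ be the maximizer in (2.9) with $\varphi$ replaced by $\min_{j\le k}\varphi_j$.

For $i>k$, all these pieces have the same $i$-th term, and $\tilde p_2=1$ near $\beta+1$. So for small $\tau$ we get $p_i=a_i$ and $y_i=\beta+1+O(\tau)$.

Next, $\beta d_k/a_k$ is a convex combination of one–sided values of $y-p_1(y)$ and $y-\tilde p_2(y)$ at $y_k$. Both functions increase with slope at least $1/2$ and are at most $\beta$ at $y=\beta$. Hence $y_k\ge\beta-O(\tau)$.

By (2.8) and Lemma 5, it follows that
$$(\varphi_{j+1}-\varphi_j)(u)\ge h-O(\tau)>0\qquad(j\ge k)$$
for small $\tau$. So the omitted pieces are inactive at $u$, and $u$ also maximizes the full expression (2.9). Therefore $\partial_i\psi(d)=a_i$ for $i>k$, which is (iii).

Finally, convolve with a smooth symmetric kernel of sufficiently small support and halve $\tau$. □

We also need a slowly varying cutoff. For each $\varepsilon>0$ there are $R\ge2$, independent of $n$, and a smooth $\eta:\mathbb R^n\to[0,1]$ such that
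$$\eta=1\text{ on }U(0,1),\quad\eta=0\text{ off }U(0,R),\quad\|x\|\,\|\nabla\eta\|+\|x\|^2\|\nabla^2\eta\|\le\varepsilon.\tag{2.10}$$
A fixed smooth step function of $\log\|x\|/\log R$ has these properties for large $R$.

**Lemma 7.** *Let $0<q<\alpha_1<1$ and $\beta_1=\alpha_1\min\{6,1+12\alpha_1\}$. There is a dimension $n$ with the following property. For each $r>0$ there is a random function $f$ on $\mathbb R^n$, of type $(\alpha_1,\beta_1)$ at a random point $x^\star$ with $\|x^\star\|=r$ and smooth off $x^\star$, such that every general method started at $0$ satisfies*
$$\liminf_{k\to\infty}\|z_k-x^\star\|^{1/k}\ge q\quad\text{almost surely}.\tag{2.11}$$

*Proof.* Fix $\alpha\in(q,\alpha_1)$; the corresponding $\beta$ is less than $\beta_1$. We choose $\varepsilon$ small, then $N$ large, then $n$ large. The constants in $O(\varepsilon)$ are absolute. Put
$$A=(1-\alpha^2)^{-1/2}\ge\|a\|,\qquad R_1=RA/\varepsilon,\qquad\delta_0=\alpha^N/(2R).$$
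Take $\psi,\chi,\tau$ from Lemma 6 with $\delta=\varepsilon\delta_0^2$, and assume $\tau\le\alpha^N/2$.

*Step 1: one block.* Let $E$ have orthonormal columns $e_0,\dots,e_N\in\mathbb R^n$, and let $v=-Ea$. Define
$$\hat\psi(d)=(1-\eta(d/\delta_0))\,\psi(E^Td),$$
$$H_E(x)=\eta(\varepsilon x/A)\big[\tfrac12\|v\|^2-\langle x,v\rangle-\hat\psi(x-v)\big].$$
The function $g=\frac12\|x\|^2+H_E$ equals $\frac12\|x\|^2$ off $U(0,R_1)$, and equals $\frac12\|x-v\|^2$ on $U(v,\delta_0)$.

It has type $(\alpha+O(\varepsilon),\beta+O(\varepsilon))$ at $v$. Indeed, by (2.10), Lemma 6 and the product rule, $\|\nabla\hat\psi(d)\|\le(\alpha+O(\varepsilon))\|d\|$ and $\|\nabla^2\hat\psi\|\le\beta+O(\varepsilon)$. This settles the region $\|x\|\le A/\varepsilon$. Outside it, $\|v\|\le\varepsilon\|x\|$. There the bracket is $O(\|x\|^2)$ and its gradient is at most $(\alpha+O(\varepsilon))\|x\|$, so the product rule applies again.

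*Step 2: nesting.* Let $\sigma=\delta_0/R_1$, $\lambda_j=\lambda_0\sigma^j$, $w_0=0$ and $f_0=\frac12\|x\|^2$. Given $E_0,\dots,E_{j-1}$, choose $E_j$ uniformly among the frames orthogonal to $w_j$. Set
$$f_{j+1}(x)=f_j(x)+\lambda_j^2H_{E_j}\Big(\frac{x-w_j}{\lambda_j}\Big),\qquad w_{j+1}=w_j-\lambda_jE_ja.$$
The balls $B_j=U(w_j,R_1\lambda_j)$ are nested, and $f_j=\frac12\|x-w_j\|^2$ on $B_j$. The $f_j$ converge in $C^1$ to a function $f$ that equals $f_j$ off $B_j$. The $w_j$ converge to a point $x^\star$ with $f(x^\star)=0$ and
$$\|x^\star-w_j\|\le2A\lambda_j\le\varepsilon R_1\lambda_j.\tag{2.12}$$

On $B_j\setminus B_{j+1}$, and also off $B_0$ when $j=0$, the function $f$ is a rescaled block with center $w_{j+1}$. By (2.12), moving that center to $x^\star$ costs $O(\varepsilon)$ in (2.2). So $f$ has type $(\alpha_1,\beta_1)$ at $x^\star$ for small $\varepsilon$. By orthogonality, $\|x^\star\|^2=\|a\|^2\sum_j\lambda_j^2$ is not random, and we choose $\lambda_0$ to make it $r^2$.

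*Step 3: progress of a method.* Fix the method's random numbers. Let $T_j$ be the first $k$ for which $x_k$ or $z_k$ lies in $B_j$. The run up to the selection of these points depends only on $E_0,\dots,E_{j-1}$. Condition on these frames, and suppose $T_j<\infty$. We claim that
$$T_{j+1}\ge T_j+N+1\quad\text{with conditional probability at least }1-\varepsilon.\tag{2.13}$$

We use the random rotation argument of [2], in the coordinates $(x-w_j)/\lambda_j$. Consider an auxiliary run in which evaluation $T_j+k$, $0\le k\le N$, is answered from $f_{j+1}$ with $H_{E_j}$ replaced by
$$\eta(\varepsilon x/A)\big[\tfrac12\|a\|^2+\chi(\langle e_0,x\rangle,\dots,\langle e_k,x\rangle,0,\dots,0)\big].$$
The two points of index $T_j+k$ in this run depend only on $e_0,\dots,e_{k-1}$. Given those vectors, each $e_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N-1$.

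By Chebyshev's inequality, outside an event of probability at most
$$\frac{2(N+1)^2R_1^2}{\tau^2(n-N-1)},$$
each such point $\xi$ satisfies either $\|\xi\|>R_1$, or $|\langle e_i,\xi\rangle|<\tau$ for all $i\ge k$. For large $n$ this probability is at most $\varepsilon$.

In both cases $\|\xi-v\|>\alpha^N/2=R\delta_0$. So $\xi$ lies outside $B_{j+1}$, and by Lemma 6(iii) the auxiliary function agrees with $f$ near $\xi$. By induction the two runs coincide, which proves (2.13).

The event in (2.13) is determined by $E_0,\dots,E_j$. The strong law for bounded martingale differences therefore gives $\liminf T_j/j\ge(1-\varepsilon)(N+1)$ almost surely. For $k<T_j$, (2.12) gives $\|z_k-x^\star\|\ge R_1\lambda_j/2$. Hence the left side of (2.11) is at least
$$\sigma^{1/((1-\varepsilon)(N+1))}\ \ge\ \big[\alpha\,(2RR_1)^{-1/(N+1)}\big]^{1/(1-\varepsilon)}.$$
Since $R$ and $R_1$ do not depend on $N$, this exceeds $q$ for small $\varepsilon$ and large $N$. □

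## 3. Local optimality analysis of method (1.3)

We can now prove the main result.

**Theorem 8.** *Let $\theta_0<1$, and assume one of the following:*

*(a) $L/L_0\ge\min\{6,1+12\theta_0\}$ and $0<q<\theta_0$;*

*(b) $1<\theta\le6$ and $0<q<1-5(1-\theta_0)/(\theta-1)$.*

*Then there is a dimension $n$ such that, for every sufficiently small $r>0$, there is a random problem $(F,x^\star)\in\mathcal L$, with $F:\mathbb R^n\to\mathbb R^{n+1}$ and $\|x^\star\|=r$, on which every general method started at $x_0=0$ satisfies*
$$\liminf_{k\to\infty}\|z_k-x^\star\|^{1/k}\ge q\quad\text{almost surely}.$$
*The map $F$ is smooth off $x^\star$, conditions (1.4) and (1.6) hold on all of $\mathbb R^n$, and $x^\star$ is the unique global solution of (1.2).*

*In particular, if $L/L_0\ge\min\{6,1+12\theta_0\}$, then $\rho(\mathcal L)=\theta_0$, and method (1.3) is optimal.*

*Proof.* In case (a), apply Lemma 7 with $\alpha_1\in(q,\theta_0)$. Then $\beta_1<\theta$.

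In case (b), put $s=(\theta-1)/5\in(0,1]$. Apply Lemma 7 with $q<\alpha_1<1-(1-\theta_0)/s$, and replace $f$ by $sf$. This function has type $(1-s+s\alpha_1,\ 1-s+s\beta_1)$. The first constant is less than $\theta_0$, and the second is less than $1+5s=\theta$.

In both cases, define $F$ by (2.3). Since $\gamma\to c$ as $r\to0$, Lemma 4 gives (1.4) and (1.6) for small $r$. A method for $F$ is a method for $f$, so (2.11) applies. The last assertion follows from Lemma 3. □

**Remark 9.** Theorem 8 covers Newton's method for (1.1) with exact second derivatives. This does not conflict with its classical superlinear convergence: here $F''$ is bounded, but need not be continuous at $x^\star$.

Under the radius condition, no restriction on $L/L_0$ is needed. The proof uses a resisting oracle [11], in the manner of [5], with a homogeneous interpolating function.

**Theorem 10.** *If $\theta_0<1$, then $\rho(\mathcal R)=\theta_0$ for every $L\ge L_0$.*

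*Proof.* Lemma 3 gives the upper bound. For the lower bound, fix $0<\alpha<\theta_0$, put $t=\alpha^2$, and take $r$ so small that $\alpha<\theta_0\gamma/c$. Fix $N$ and a first–order method for $f$ on $\mathbb R^{2N+2}$, with $x_0=0$.

Put $a_i=r\alpha^i\sqrt{1-t}$ for $i<N$, and $a_N=r\alpha^N$. At step $k<N$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and $x_0,\dots,x_k$. With $h_k=x_k+\sum_{i<k}a_ie_i$, answer
$$f(x_k)=\tfrac{1-t}2\big(\|h_k\|^2+t^kr^2\big),\qquad\nabla f(x_k)=(1-t)h_k+a_ke_k.\tag{3.1}$$
A repeated point receives its earlier answer. Finally, choose a unit vector $e_N$ orthogonal to all earlier $e_i$ and $x_i$, and to $z_N$.

Let $d_k=\sum_{i\ge k}a_ie_i$ and $x^\star=-d_0$. Then $\|d_k\|=r\alpha^k$ and $\|z_N-x^\star\|\ge r\alpha^N$. Moreover, $x_k-x^\star=h_k+d_k$ with $h_k\perp d_k$. The vector $g_k=d_{k+1}-td_k$ satisfies
$$g_k\perp x_k-x^\star,\qquad\|g_k\|^2=t(1-t)\|d_k\|^2\le t(1-t)\|x_k-x^\star\|^2.$$

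The evaluation points lie in the hyperplane $e_N^\perp$, which does not contain $x^\star$. So distinct points have distinct directions $\omega_k=(x_k-x^\star)/\|x_k-x^\star\|$. On the unit sphere put
$$\phi(\omega)=\sum_k\frac{\langle g_k,\omega\rangle}{\|x_k-x^\star\|}\ \eta\Big(\frac{\omega-\omega_k}{\delta}\Big),$$
summing over first occurrences. For small $\delta$ the supports are disjoint and $|\phi|\le\varepsilon$. By (2.10), $\|\nabla\phi\|\le(1+\varepsilon)\sqrt{t(1-t)}$.

Define
$$f(x^\star+d)=\|d\|^2\Big(\frac{1-t}2-\phi\big(d/\|d\|\big)\Big),\qquad f(x^\star)=0.$$
This function reproduces (3.1). The map $d\mapsto G(x^\star+d)-x^\star$ is positively homogeneous of degree one, and its squared norm is
$$\|d\|^2\big((t+2\phi)^2+\|\nabla\phi\|^2\big)\le(t+O(\varepsilon))\|d\|^2.$$
For small $\varepsilon$, Lemma 4 gives (1.4). By homogeneity, (1.5) holds with the same constant $L_0$.

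Since $r$ does not depend on $N$, no ratio below $\alpha$ is attainable. Let $\alpha\to\theta_0$. □

We now show that some restriction on $L/L_0$ is necessary in Theorem 8. Put $J=F'(x_0)$ and
$$G(x)=x-(J^TJ)^{-1}F'(x)^TF(x).$$
Starting from $y_1=z_1=G(x_0)$, consider the method
$$x_k=(1-\nu)z_k+\nu y_k,\qquad y_{k+1}=\frac{\beta x_k+G(x_k)}{1+\beta},\qquad z_{k+1}=\frac{G(x_k)-\kappa y_k}{1-\kappa}.\tag{3.2}$$
It is modeled on the triple momentum method [13]. Its analysis combines the off–by–one and sector inequalities of [8].

**Theorem 11.** *Let $\theta_0<1$, $0<q<1$, $0\le\omega<1$ and $\kappa=(1-\omega)(1+\theta)q^2/2$. Assume*
$$\kappa<\min\{1,\theta\},\qquad(\theta-\kappa)^2<q^2(1-\kappa)^2+\omega(\theta^2-\theta_0^2).\tag{3.3}$$
*Then a method of the form (3.2) attains $q$ on $\mathcal L$. In particular:*

*(a) if $(L/L_0)^2<1+\theta$, then $\rho(\mathcal L)<\theta_0$;*

*(b) if $\theta\le1$, then $\rho(\mathcal L)^2\le1-\frac12\sqrt{1-\theta_0^2}$.*

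*Proof.* Choose $\alpha\in(\theta_0,1)$ and $\beta>\theta$, with $\beta\ge\alpha$, so that (3.3) persists with $(\alpha,\beta)$ in place of $(\theta_0,\theta)$. Redefine $\kappa$ accordingly, and put
$$C=\min\{q^2(1-\kappa)^2,(\beta-\kappa)^2\},\qquad D=(\beta-\kappa)^2-C,\qquad\nu=\frac{\kappa(\beta-\kappa)}{C+\kappa(\beta-\kappa)}.$$
Then $0\le D\le\omega(\beta^2-\alpha^2)$.

We use the norm $|v|=\|Jv\|$ and its inner product. Let $\|x_0-x^\star\|\le\delta$, and let $|x-x^\star|,|x'-x^\star|\le\delta$. Write
$$F'(x)^TF(x)-F'(x')^TF(x')=F'(x)^T(F(x)-F(x'))+(F'(x)-F'(x'))^TF(x').$$
On this ball $F'=J+O(\delta)$ and $\|F\|\le c+O(\delta)$. Hence
$$|G(x)-G(x')|\le(bc+O(\delta))\|F'(x)-F'(x')\|+O(\delta)|x-x'|,$$
uniformly over $\mathcal L$. So for small $\delta$ the map $p(d)=G(x^\star+d)-x^\star$ is $\beta$–Lipschitz on $|d|\le\delta$, and $|p(d)|\le\alpha|d|$ there.

The map $p$ is a gradient for our inner product. Thus $u=\beta d+p$ is the $2\beta$–Lipschitz gradient of a convex function $\Phi$ with $\Phi(0)=0$. For $|d|,|d'|\le\delta/3$ we have the standard inequality
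$$\Phi(d)\ge\Phi(d')+\langle u',d-d'\rangle+|u-u'|^2/(4\beta);$$
its proof uses only the point $d-(u-u')/(2\beta)$, which lies in the ball. With $v=\beta d-p$ and $W=2\beta\Phi-|u|^2/2$, it becomes
$$W\ge W'+\langle u',v-v'\rangle.$$
Taking either point to be $0$ shows that $W\ge0$ and $M:=\langle u,v\rangle-W\ge0$.

Index these quantities by $d_k=x_k-x^\star$, and put $\hat y_k=y_k-x^\star$, $\hat z_k=z_k-x^\star$. For $k\ge2$,
$$W_k\ge q^2W_k\ge q^2\big(\langle u_{k-1},v_k\rangle-M_{k-1}\big),\qquad u_{k-1}=(1+\beta)\hat y_k.$$
So $M_k-q^2M_{k-1}\le\langle u_k-q^2u_{k-1},v_k\rangle$. Multiply by $1-\omega$ and add $\omega(\alpha^2|d_k|^2-|p_k|^2)\ge0$ on the right. This gives
$$(1-\omega)(M_k-q^2M_{k-1})\le|\beta d_k-\kappa\hat y_k|^2-|p_k-\kappa\hat y_k|^2-\omega(\beta^2-\alpha^2)|d_k|^2.$$

By (3.2), $p_k-\kappa\hat y_k=(1-\kappa)\hat z_{k+1}$. By the choice of $\nu$,
$$(\beta-\kappa)(\beta d_k-\kappa\hat y_k)=Dd_k+C\hat z_k.$$
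Since $C+D=(\beta-\kappa)^2$, convexity gives $|\beta d_k-\kappa\hat y_k|^2\le D|d_k|^2+C|\hat z_k|^2$. Therefore
$$\Psi_k:=(1-\kappa)^2|\hat z_{k+1}|^2+(1-\omega)M_k\quad\text{satisfies}\quad\Psi_k\le q^2\Psi_{k-1}.$$

We have $\Psi_1=O(|d_1|^2)$, and $|d_1|=O(\|x_0-x^\star\|)$ by (2.1). Also $|\hat y_{k+1}|\le|d_k|\le\max\{|\hat z_k|,|\hat y_k|\}$. By induction, all points stay in $|d|\le\delta/3$ when $x_0$ is close enough to $x^\star$. Thus $q$ is attained.

For (a), take $q=\theta_0$ and $\omega=1-h$. In the second inequality of (3.3), the left side minus the right side is
$$h(1-\theta_0^2)\big(\theta^2-\theta_0^2(1+\theta)\big)+O(h^2).$$
This is negative for small $h>0$, so $q$ can be decreased.

For (b), enlarge $L$ so that $\theta=1$, and take $\omega=1-q^2=\frac12\sqrt{1-\theta_0^2}$. Then $\kappa=(1-\omega)^2$, and (3.3) reduces to $1-\kappa<2\omega$, which is true. □

**Remark 12.** The class $\mathcal L$ grows with $L$. For each $\theta_0\in(0,1)$ there is therefore a threshold for $L/L_0$ below which (1.3) can be improved and above which it is optimal. Theorems 8 and 11 place it between $1+\theta_0/2$ and $\min\{6,1+12\theta_0\}$. Its exact value is not determined here.

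## 4. Applications

We first consider residuals close to the critical size, where (1.3) is slow. Theorems 8 and 11 give
$$1-\rho(\mathcal L)\ge\tfrac14\sqrt{1-\theta_0^2}\qquad\text{if }\theta\le1,$$
$$1-\theta_0\le1-\rho(\mathcal L)\le\max\Big\{1,\frac5{\theta-1}\Big\}(1-\theta_0)\qquad\text{if }\theta>1.$$
The first estimate is the square root acceleration familiar from convex problems with quadratic growth [10]. The second shows that it ends exactly at $b^2cL=1$. For any fixed larger value, no method saves more than a constant factor of the evaluations as $\theta_0\to1$.

**Example 1.** Let $\theta_0=0.999$. Method (1.3) guarantees one decimal digit per approximately $2301$ evaluations. The table gives the optimal number $-1/\log_{10}\rho$.

**Comparison table**

| Class | Constant $L$ | Evaluations per digit |
|---|---|---|
| $\mathcal L$ | $\theta\le1$ | at most $204$ |
| $\mathcal L$ | $\theta=2$ | at least $459$ |
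| $\mathcal L$ | $\theta\ge6$ | $\approx2301$ |
| $\mathcal R$ | any $L\ge L_0$ | $\approx2301$ |

**Example 2.** The first example of [1] has $L/L_0=e/(e-1)$. On classes $\mathcal L$ with this ratio, method (1.3) is optimal for $0<\theta_0\le0.048$ and can be improved for $0.95\le\theta_0<1$.

**Example 3.** Let $0<\mu<M$. Consider scalar functions whose gradient is $\frac72M$–Lipschitz and satisfies the sector condition
$$\big\langle\nabla f(x)-\mu(x-x^\star),\ M(x-x^\star)-\nabla f(x)\big\rangle\ge0.$$
Gradient descent with step $2/(M+\mu)$ has ratio $\alpha_1=(M-\mu)/(M+\mu)$ on this class. The functions of Lemma 7, multiplied by $(M+\mu)/2$, belong to the class. So for each $q<\alpha_1$, in a sufficiently large fixed dimension, no general method guarantees the ratio $q$. Gradient descent is thus exactly optimal on a class with a prescribed Lipschitz constant for the gradient.
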